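# A short derivation of likelihood-informed dimension reduction for tempered posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian inversion becomes cheaper when both the parameters and the data can be projected onto a few directions. The $\alpha$-LIS method of Bouillon and Dunbar selects these directions using an $\alpha$-tempered posterior, and is justified by an upper bound on an averaged Kullback–Leibler error. The existing derivation of this bound expands pointwise mutual informations and integrates products of Gaussian densities.

We give a shorter proof that needs neither step, under the same assumptions and for all $\alpha\in[0,1]$. For a fixed observation, the error is exactly a sum of two terms, and one inequality controls both. A rotation of the noise then shows that the tempered bound is a conditional expectation of the bound for a fixed observation. A linear example shows that the constants are optimal for every $\alpha$.

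## 1 Introduction

The cost of sampling a posterior, or of training an emulator for it, grows quickly with the dimensions of the parameters and the data. Likelihood-informed subspace (LIS) methods [4] use gradients of the forward map to decide which directions can be dropped. Their guarantees usually bound the Kullback–Leibler (KL) divergence between the full and reduced posteriors.

Zahm et al. [14] obtained such a bound from a logarithmic Sobolev inequality, for parameter reduction with a fixed observation. Cui and Zahm [5] averaged over observations to obtain a data-free method, and Baptista, Marzouk and Zahm [1] extended the data-free theory to reduction of the data. A different data-free bound follows from a Poincaré inequality [3]. Ehre et al. [7] applied [14] to a tempered likelihood, in order to approximate the tempered posterior itself.

Bouillon and Dunbar [2] joined the data-free and data-based theories into one family, $\alpha$-LIS, which covers both inputs and outputs. Their main theoretical result is that these spaces minimize an upper bound on an averaged KL error [2, Definition 3 and Appendix A]. We restate it as Theorem 1. Their derivation builds on the mutual-information argument of [1], and it is the only one we know.

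Our proof reads tempering as conditioning on a noisier copy of the data. The tools for this are borrowed. Splitting a Gaussian observation into independent parts by adding noise is a device from selective inference [10, 12]. Viewing a Gaussian tilt as a conditional law is familiar from stochastic localization [8]. It is also well known that tempering a Gaussian likelihood inflates its covariance (see, e.g., [13]).

### 1.1 Our contributions

- **(C1)** We derive the bound for a fixed observation from an exact two-term identity. No mutual information or interaction term appears.
- **(C2)** We show that the three $\alpha$-dependent objects in [2] are features of one conditional law. They are the distribution of observations, the tempered posterior, and the weight inside the diagnostic matrix. The bound for every $\alpha$ then follows from the case $\alpha=1$ by the tower property.
- **(C3)** We show that neither constant in the bound can be lowered.

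The full derivation is in Appendix A. Its only outside ingredient is the chain rule for the KL divergence.

## 2 Bayesian inverse problems and reduced posteriors

Let $X\in\mathbb R^{d_x}$ have prior density $\pi(x)$, and let
$$Y=G(X)+\eta,\qquad \eta\sim\mathcal N(0,\Gamma).$$
Here $\eta$ is independent of $X$, the matrix $\Gamma$ is positive definite, and $G:\mathbb R^{d_x}\to\mathbb R^{d_y}$ is smooth with Jacobian $\nabla G$. We write $\|z\|_\Gamma^2=z^\top\Gamma^{-1}z$, and use $\pi$ for all marginal and conditional densities of $(X,Y)$. The likelihood is positive and bounded, so $\pi(x\mid y)$ is defined for every $y$. Given an observation $y^\dagger$, the tempered posterior is the probability density
$$\pi^{(\alpha)}(x\mid y^\dagger)\propto\pi(x)\,\pi(y^\dagger\mid x)^\alpha,\qquad \alpha\in[0,1].$$

Take orthogonal matrices $[U_r,U_\perp]$ and $[V_s,V_\perp]$, where $U_r$ has $r$ columns and $V_s$ has $s$ columns, and set
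$$X_r=U_r^\top X,\quad X_\perp=U_\perp^\top X,\quad Y_s=V_s^\top Y,\quad Y_\perp=V_\perp^\top Y.$$
The reduced posterior of [1, 2] is
$$\pi^*(x\mid y):=\frac{\pi(y_s\mid x_r)\,\pi(x)}{\pi(y_s)}=\pi(x_r\mid y_s)\,\pi(x_\perp\mid x_r).\tag{1}$$
The second form, also used in [1], follows from $\pi(x)=\pi(x_r)\pi(x_\perp\mid x_r)$ and Bayes' rule.

We measure errors by $D_{\rm KL}(\mu\,\|\,\nu)=\int\mu\log(\mu/\nu)$. For densities in two blocks of variables, the chain rule (see, e.g., [6]) states that
$$D_{\rm KL}\big(\mu(u,v)\,\|\,\nu(u,v)\big)=\mathbb E_{u\sim\mu}\,D_{\rm KL}\big(\mu(v\mid u)\,\|\,\nu(v\mid u)\big)+D_{\rm KL}\big(\mu(u)\,\|\,\nu(u)\big),\tag{2}$$
with all terms in $[0,\infty]$.

## 3 The error bound for partially data-informed subspaces

### 3.1 Assumptions

We keep the hypotheses of [2]. The word "smooth" has the same meaning for $G$ as for the test functions below.

**Definition 1 (Logarithmic Sobolev inequality).** A density $\nu$ satisfies $\mathrm{LSI}(C)$ if every smooth $h>0$ with $\int h\,\nu=1$ obeys
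$$\int h\log h\;\nu\le\frac C2\int h\,\|\nabla\log h\|^2\,\nu .$$

**Definition 2 (Subspace logarithmic Sobolev inequality).** A random vector $W$ satisfies the subspace $\mathrm{LSI}(C)$ if, for every orthogonal matrix $[Q_1,Q_2]$, each conditional law of $Q_1^\top W$ given $Q_2^\top W$ satisfies $\mathrm{LSI}(C)$.

**Corollary 1.** *Let $\nu$ satisfy $\mathrm{LSI}(C)$, and let $\mu\propto e^{\varphi}\nu$ be a probability density with $\varphi$ smooth. Let $\mu'$ and $\nu'$ be their marginals on some or all coordinates of an orthonormal basis. Then*
$$D_{\rm KL}(\mu'\,\|\,\nu')\le D_{\rm KL}(\mu\,\|\,\nu)\le\frac C2\,\mathbb E_\mu\|\nabla\varphi\|^2 .$$

*Proof.* The first inequality follows from (2). The second is Definition 1 with $h=\mu/\nu$. ∎

**Assumption 1.** $X$ satisfies the subspace $\mathrm{LSI}(C_X)$.

**Assumption 2.** $(X,Y)$ satisfies the subspace $\mathrm{LSI}(\overline C)$.

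Assumption 2 implies Assumption 1 with $C_X=\overline C$: apply the inequality for $(X_\perp,Y)$ given $X_r$ to functions of $x_\perp$ alone.

### 3.2 Statement of the bound

Following [2], the error is averaged over observations drawn from
$$p_\alpha(y)\propto\pi(y)\exp\Big(-\frac{\alpha}{2(1-\alpha)}\|y-y^\dagger\|_\Gamma^2\Big)\quad(0\le\alpha<1),\qquad p_1=\delta_{y^\dagger}.\tag{3}$$
Put $P_s=\Gamma^{-1}-V_s(V_s^\top\Gamma V_s)^{-1}V_s^\top$, and define
$$
\begin{aligned}
M_\alpha(x)&=(1-\alpha)\Gamma+\alpha^2\,(y^\dagger-G(x))(y^\dagger-G(x))^\top,\\
H^\alpha&=\int\nabla G(x)^\top\Gamma^{-1}M_\alpha(x)\,\Gamma^{-1}\nabla G(x)\;\pi^{(\alpha)}(x\mid y^\dagger)\,\mathrm dx,\\
J^\alpha(V_s)&=\int\operatorname{Tr}\big[\nabla G(x)^\top P_s\,M_\alpha(x)\,P_s\nabla G(x)\big]\;\pi^{(\alpha)}(x\mid y^\dagger)\,\mathrm dx .
\end{aligned}
$$

**Theorem 1 (Bouillon and Dunbar [2]).** *Under Assumptions 1 and 2, for every $\alpha\in[0,1]$, every $y^\dagger$, and all $U_r$ and $V_s$,*
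$$\mathbb E_{y\sim p_\alpha}\Big[D_{\rm KL}\big(\pi(\cdot\mid y)\,\|\,\pi^*(\cdot\mid y)\big)\Big]\le\frac{C_X}2\operatorname{Tr}\big[U_\perp^\top H^\alpha U_\perp\big]+\frac{\overline C}2\,J^\alpha(V_s).\tag{4}$$
*The right-hand side is minimized by the $\alpha$-LIS spaces, in which $U_r$ consists of $r$ leading eigenvectors of $H^\alpha$ and $V_s$ minimizes $J^\alpha$. If $s=d_y$, the last term is absent and Assumption 1 suffices.*

Inequality (4) needs no integrability hypothesis if the trace is taken under the integral sign, since all integrands are then nonnegative. The statement about eigenvectors presupposes that $H^\alpha$ is finite.

**Remark 1 (The endpoints).** Since $M_0=\Gamma$, we have $H^0=\int\nabla G^\top\Gamma^{-1}\nabla G\,\pi(x)\,\mathrm dx$, the data-free matrix of [1, 5]. The matrix $H^1$ is the posterior second moment of $\nabla_x\log\pi(y^\dagger\mid x)$, as in [14]. If $\Gamma=I$, then $P_s=V_\perp V_\perp^\top$, so $J^0(V_s)=\operatorname{Tr}[V_\perp^\top H_YV_\perp]$ with $H_Y=\int\nabla G\,\nabla G^\top\pi(x)\,\mathrm dx$. This is the output matrix of [1].

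### 3.3 Accumulation over temperatures

The constants in (4) do not depend on $\alpha$, and the bound is linear in $H^\alpha$ and $J^\alpha$. We may therefore integrate (4) over $[\alpha_0,\alpha_k]$, or sum it with nonnegative quadrature weights. This gives the bound for the accumulated method of [2, Section 3.3].

## 4 Sharpness in a linear problem

Let $d_x=d_y=2$, $X\sim\mathcal N(0,I)$ and $\Gamma=I$. For $\varepsilon>0$, take
$$G(x)=\varepsilon(x_2,x_1)^\top,\qquad y^\dagger=(1,1)^\top,\qquad U_r=V_s=(1,0)^\top.$$
A Gaussian with covariance at most $CI$ satisfies $\mathrm{LSI}(C)$ [9], and conditioning a Gaussian does not increase its covariance. The assumptions therefore hold with $C_X=1$ and $\overline C=(1+\varepsilon)^2$.

Set $m=1-\alpha+\alpha^2>0$. The quantities $\operatorname{Tr}[U_\perp^\top H^\alpha U_\perp]$ and $J^\alpha(V_s)$ are $\varepsilon^2$ times the two diagonal entries of $\int M_\alpha\,\pi^{(\alpha)}$. Both entries tend to $m$ as $\varepsilon\to0$. Each term on the right of (4) is thus $\tfrac12m\varepsilon^2+o(\varepsilon^2)$.

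On the left, $Y_s=\varepsilon X_2+\eta_1$ is independent of $X_r=X_1$, so $\pi^*(\cdot\mid y)=\mathcal N(0,I)$. The true posterior is Gaussian with mean $\varepsilon(y_2,y_1)^\top/(1+\varepsilon^2)$, and its divergence from $\mathcal N(0,I)$ is at least half the squared norm of this mean. The Gaussian law $p_\alpha$ tends to $\mathcal N(\alpha y^\dagger,(1-\alpha)I)$, so $\mathbb E_{p_\alpha}\|y\|^2\to2m$. The left side of (4) is therefore at least $m\varepsilon^2+o(\varepsilon^2)$.

Hence, for each $\alpha$, neither factor $\tfrac12$ in (4) can be replaced by a smaller number.

## 5 Discussion

Our proof and that of [2] both apply a logarithmic Sobolev inequality twice, with the same test functions. The input estimate goes back to [14]. The savings are in the rest of the argument.

**Splitting the error.** In [2], the error is rewritten through pointwise mutual information, expanded into four terms, and regrouped into three. One of these is recognized as an expected divergence and discarded. A separate result then transfers the Sobolev inequality from the joint law to $X$ given $Y_s$. Here, (1) and (2) give two terms at once. The marginalization in Corollary 1 does the work of both the sign argument and the transfer.

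**Tempering.** In [2], the objects $\pi^{(\alpha)}$ and $M_\alpha$ emerge from refactoring a product of Gaussian densities and integrating a quadratic against it. That calculation is carried out up to proportionality, with densities that degenerate at $\alpha=0$ and $\alpha=1$. Here, $p_\alpha$ and $\pi^{(\alpha)}$ are two marginals of one conditional law, and $M_\alpha$ is the conditional second moment of the noise. No normalizing constants or limits have to be tracked.

## 6 Conclusions and outlook

The $\alpha$-LIS bound is the data-based bound, averaged conditionally on a noisier observation. For a fixed observation, our argument uses Gaussian noise only to evaluate two gradients. Since several non-Gaussian families can also be split into independent parts [11], it is natural to ask which of them admit a similar tempered bound.

## Appendix A. Derivation of the bound

Fix any $y$. By (1) and (2),
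$$
\begin{aligned}
D_{\rm KL}\big(\pi(\cdot\mid y)\,\|\,\pi^*(\cdot\mid y)\big)
={}&\mathbb E_{x_r\sim\pi(x_r\mid y)}\,D_{\rm KL}\big(\pi(x_\perp\mid x_r,y)\,\|\,\pi(x_\perp\mid x_r)\big)\\
&+D_{\rm KL}\big(\pi(x_r\mid y)\,\|\,\pi(x_r\mid y_s)\big).
\end{aligned}\tag{5}
$$

**First term.** By Bayes' rule, $\pi(x_\perp\mid x_r,y)\propto e^{\varphi}\,\pi(x_\perp\mid x_r)$, where
$$\varphi=\log\pi(y\mid x),\qquad\nabla_{x_\perp}\varphi=U_\perp^\top\nabla G(x)^\top\Gamma^{-1}(y-G(x)).$$
By Assumption 1, Corollary 1 applies with constant $C_X$.

**Second term.** This term vanishes if $s=d_y$. Otherwise, Bayes' rule gives $\pi(x\mid y)\propto e^{\psi}\,\pi(x\mid y_s)$, where
$$\psi=\log\pi(y\mid x)-\log\pi(y_s\mid x),\qquad\nabla_x\psi=\nabla G(x)^\top P_s\,(y-G(x)).$$
The gradient formula holds because $Y_s$ given $X=x$ is $\mathcal N(V_s^\top G(x),V_s^\top\Gamma V_s)$.

Let $\nu$ be the law of $(X,Y_\perp)$ given $Y_s=y_s$. Let $\mu\propto e^{\psi}\nu$, where $\psi$ is a function of $x$ alone because $y$ is fixed. The $x$-marginals of $\mu$ and $\nu$ are $\pi(x\mid y)$ and $\pi(x\mid y_s)$, so their $x_r$-marginals are the two densities in the second term. By Assumption 2, Corollary 1 applies with constant $\overline C$.

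Inserting both estimates in (5), and recalling that $\eta=Y-G(X)$, we obtain
$$D_{\rm KL}\big(\pi(\cdot\mid y)\,\|\,\pi^*(\cdot\mid y)\big)\le\mathbb E\Big[\frac{C_X}2\big\|U_\perp^\top\nabla G(X)^\top\Gamma^{-1}\eta\big\|^2+\frac{\overline C}2\big\|\nabla G(X)^\top P_s\,\eta\big\|^2\;\Big|\;Y=y\Big].\tag{6}$$
At $y=y^\dagger$, this is (4) for $\alpha=1$.

**Tempering.** Let $0\le\alpha<1$, and put $a=\sqrt\alpha$ and $b=\sqrt{1-\alpha}$. Draw $\omega\sim\mathcal N(0,\Gamma)$ independently of $(X,\eta)$, and rotate:
$$\zeta=a\eta-b\omega,\qquad\xi=b\eta+a\omega .$$
Then $X,\zeta,\xi$ are independent, both $\zeta$ and $\xi$ are $\mathcal N(0,\Gamma)$, and $\eta=a\zeta+b\xi$. Define the noisier observation
$$Z:=aY-b\omega=aG(X)+\zeta .$$
We condition on $Z=ay^\dagger$, using each expression for $Z$ in turn.

1. By the first expression, the likelihood of this value given $(X,Y)$ is proportional to the exponential in (3). The conditional law of $(X,Y)$ is therefore $\pi(x\mid y)\,p_\alpha(y)$.
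2. By the second, its likelihood given $(X,\xi)$ is proportional to $\exp(-\frac\alpha2\|y^\dagger-G(X)\|_\Gamma^2)$. Conditionally, then, $X\sim\pi^{(\alpha)}(\cdot\mid y^\dagger)$ and $\xi\sim\mathcal N(0,\Gamma)$ are independent, and
$$\eta=\alpha\,(y^\dagger-G(X))+\sqrt{1-\alpha}\;\xi,\qquad\text{so}\qquad\mathbb E\big[\eta\eta^\top\mid X,\,Z=ay^\dagger\big]=M_\alpha(X).$$

These describe the same law for every $y^\dagger$, with no exceptional null set. Indeed, $\|\eta\|_\Gamma^2+\|\omega\|_\Gamma^2=\|\zeta\|_\Gamma^2+\|\xi\|_\Gamma^2$ holds pointwise, so both normalize the same slice of the joint density. They do so in the coordinates $(x,y)$ and $(x,\xi)$, which are related by a map with constant Jacobian.

Now integrate (6) against $p_\alpha$. By item 1, the right-hand side becomes an expectation given $Z=ay^\dagger$. By item 2, for any matrix-valued function $B$,
$$\mathbb E\big[\|B(X)\eta\|^2\mid Z=ay^\dagger\big]=\int\operatorname{Tr}\big[B(x)M_\alpha(x)B(x)^\top\big]\,\pi^{(\alpha)}(x\mid y^\dagger)\,\mathrm dx .$$
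Taking $B=U_\perp^\top\nabla G^\top\Gamma^{-1}$ and $B=\nabla G^\top P_s$ gives (4).

**Minimization.** The two terms of (4) can be minimized separately, and the second is minimized by the definition of $V_s$. For the first, we recall the standard proof of Ky Fan's principle. Let $H^\alpha$ have orthonormal eigenvectors $u_i$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_{d_x}$. Then
$$\operatorname{Tr}\big[U_\perp^\top H^\alpha U_\perp\big]=\sum_i\lambda_i\,\|U_\perp^\top u_i\|^2 .$$
The weights $\|U_\perp^\top u_i\|^2$ lie in $[0,1]$ and sum to $d_x-r$. The trace is therefore at least $\sum_{i>r}\lambda_i$, with equality for $U_r=[u_1,\dots,u_r]$. This proves Theorem 1. ∎

## References

[1] R. Baptista, Y. Marzouk and O. Zahm. Gradient-based data and parameter dimension reduction for Bayesian models: an information theoretic perspective. arXiv:2207.08670.

[2] A. Bouillon and O. R. A. Dunbar. Likelihood-informed dimension reduction across tempered Bayesian posteriors. arXiv:2605.21717.

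[3] Q. Chen, É. Arnaud, R. Baptista and O. Zahm. Coupled input-output dimension reduction: application to goal-oriented Bayesian experimental design and global sensitivity analysis. arXiv:2406.13425.

[4] T. Cui, J. Martin, Y. Marzouk, A. Solonen and A. Spantini. Likelihood-informed dimension reduction for nonlinear inverse problems. *Inverse Problems* 30 (2014).

[5] T. Cui and O. Zahm. Data-free likelihood-informed dimension reduction of Bayesian inverse problems. *Inverse Problems* 37 (2021).

[6] P. Dupuis and R. S. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

[7] M. Ehre, R. Flock, M. Fußeder, I. Papaioannou and D. Straub. Certified dimension reduction for Bayesian updating with the cross-entropy method. arXiv:2206.03249.

[8] A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. arXiv:2109.00709.

[9] L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics* 97 (1975).

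[10] J. Leiner, B. Duan, L. Wasserman and A. Ramdas. Data fission: splitting a single data point. arXiv:2112.11079.

[11] A. Neufeld, A. Dharamshi, L. L. Gao and D. Witten. Data thinning for convolution-closed distributions. arXiv:2301.07276.

[12] D. G. Rasines and G. A. Young. Splitting strategies for post-selection inference. arXiv:2102.02159.

[13] A. G. Wilson and P. Izmailov. Bayesian deep learning and a probabilistic perspective of generalization. arXiv:2002.08791.

[14] O. Zahm, T. Cui, K. Law, A. Spantini and Y. Marzouk. Certified dimension reduction in nonlinear Bayesian inverse problems. arXiv:1807.03712.
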